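# Divergence of the Eden–Brown filter for Gaussian-tuned spiking neurons is non-generic – a volume conservation law

Claude

*Autonomous unpublished manuscript*

## Abstract

The point process filter of Eden and Brown decodes a dynamic stimulus from spike trains by propagating a Gaussian approximation of the posterior. Where the population's total firing rate is concave, the covariance obeys a Riccati equation of the wrong sign, and Harel, Meir and Opper observed finite-time divergence in a symmetric scalar example. We ask how often this happens. We show that the measurement update preserves Lebesgue measure in the natural parameters of the Gaussian. We apply this to linear dynamics in $\mathbb R^n$, observed by a population of finite mass with finitely many Gaussian tuning shapes and a moment condition on its preferred stimuli. From almost every initialization, the continuous-time filter almost surely never diverges. Near misses, however, have a heavy tail. Suppose a divergent initialization at a non-degenerate peak of the total rate is randomized, with a bounded, compactly supported density that is bounded below near it. Over a fixed horizon containing the divergence time, the variance then exceeds $v$ with probability of exact order $1/v$, and the filter with bin width $\Delta$ loses positive definiteness with probability of exact order $\Delta$. For a fully observed state and normally distributed preferred stimuli, no genericity is needed. From every initialization, continuous-time divergence after the $n$th spike has probability zero, and the number $n$ is sharp.

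## 1 Introduction

Decoding a time-varying stimulus from spikes is a filtering problem whose exact solution is usually infinite-dimensional. A well-known exception combines linear dynamics, Gaussian tuning and *uniform coding*, meaning that the total firing rate does not depend on the stimulus (Rhodes & Snyder, 1977). Outside this case silence is informative, and practical decoders approximate its effect. A widely used choice expands the log-likelihood to second order at the current estimate (Eden, Frank, Barbieri, Solo, & Brown, 2004). We call this filter, and its continuous-time limit (Eden & Brown, 2008), the Eden–Brown (EB) filter.

During silence, the EB filter adds the Hessian of the total firing rate to its precision matrix. A bounded, non-constant rate is never convex, so somewhere this update removes precision. Harel, Meir, and Opper (2018, Appendix D) met the consequence while comparing their Assumed Density Filter (ADF) with the EB filter. When the estimate lies exactly midway between two nearby neurons, it does not move, and its variance becomes infinite in finite time. They avoided the problem by moving one preferred stimulus from $-0.5$ to $-0.51$.

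Is the divergence really an accident of symmetry? There are reasons to doubt it. Finite escape in a Riccati equation normally survives perturbation. In several dimensions, precision may be lost along a direction in which the mean is not moving. Indeed, we give an example in every dimension $n\ge2$ in which no displacement of the initial mean prevents divergence. Nevertheless, divergence is non-generic in every dimension, because the filter obeys a conservation law.

**Main contributions**: *(i)* The EB measurement update preserves volume in natural parameters, for every $C^3$ log-likelihood. The remaining results concern the linear dynamics and Gaussian-tuned populations of Section 2.1. *(ii)* For every spike train, the initializations from which the continuous-time filter diverges form a null set. *(iii)* For a suitably randomized initialization and a fixed horizon, the variance exceeds $v$, or the filter breaks down, with probability $O(1/v+\Delta)$, where $\Delta\ge0$ is the bin width. This order is attained around divergent initializations at a non-degenerate peak of the total rate. *(iv)* For a Gaussian population observing all $n$ state coordinates, a continuous-time filter that survives $n$ spikes almost surely survives forever, whatever its initialization. This fails for $n-1$ spikes.

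## 2 Problem Overview

### 2.1 State and observation model

We use the population model of Harel et al. (2018). The state $X_t\in\mathbb R^n$ obeys
$$dX_t=AX_t\,dt+D\,dW_t,\qquad Q\triangleq DD^\top,$$
where $A$ and $D$ are arbitrary and may vanish. A neuron with parameters $y=(h,\theta,H,R)$, where $h>0$ and $R\succ0$, has tuning function
$$\lambda(x;y)=h\exp\left(-\tfrac12\|Hx-\theta\|_R^2\right),\qquad \|u\|_R^2\triangleq u^\top Ru .$$
The population is a measure $f(dy)$. Given the state trajectory, spikes form a marked Poisson process with intensity $\lambda(X_t;y)f(dy)\,dt$. The total rate is
$$\Lambda(x)\triangleq\int\lambda(x;y)f(dy).$$

Throughout, we assume that $f$ is finite and non-zero, that the *shape* $(h,H,R)$ takes finitely many values, and that $\int|\theta|^nf(dy)<\infty$. This covers finite populations, normally distributed preferred stimuli, preferred stimuli uniform on an interval, and finite mixtures of these. The matrices $H$ may have any rank.

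### 2.2 Filtering equations

For a log-likelihood $\ell$, the EB update of a mean $\mu$ and covariance $\Sigma$ is
$$(\Sigma^+)^{-1}=\Sigma^{-1}-\nabla^2\ell(\mu),\qquad \mu^+=\mu+\Sigma^+\nabla\ell(\mu).\tag{1}$$

**Continuous time ($\Delta=0$).** At a spike with mark $y$, the filter applies (1) with $\ell=\log\lambda(\cdot\,;y)$. Between spikes it follows
$$\dot\mu=A\mu-\Sigma\nabla\Lambda(\mu),\qquad 
\dot\Sigma=A\Sigma+\Sigma A^\top+Q-\Sigma\nabla^2\Lambda(\mu)\Sigma .\tag{2}$$
The filter *diverges* if its solution ceases to exist at a finite time. Appendix A.1 shows that $\operatorname{tr}\Sigma_t$ then tends to infinity.

**Discrete time ($\Delta>0$).** Each step begins with the exact prediction over time $\Delta$, which is the flow of (2) without the terms in $\Lambda$. It then applies (1) with
$$\ell(x)=\sum_{\text{spikes in the bin}}\log\lambda(x;y_j)-\Delta\,\Lambda(x).$$
The filter *fails* if the updated precision is not positive definite.

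In both cases, $V_T$ denotes the supremum of $\operatorname{tr}\Sigma_t$ over $[0,T]$, taken over multiples of $\Delta$ when $\Delta>0$. We set $V_T=\infty$ if the filter diverges or fails by time $T$. Spike trains are always finite on bounded intervals.

## 3 Divergence of the Filter

### 3.1 Conservation of volume

We describe the filter by its natural parameters
$$z=(\eta,J)\triangleq(\Sigma^{-1}\mu,\Sigma^{-1})\in\mathcal Z\triangleq\mathbb R^n\times\{J\succ0\}.$$
Let $\operatorname{vol}$ be Lebesgue measure in $\eta$ and the $d\triangleq n(n+1)/2$ free entries of $J$. It equals $\det J\,d\mu\,dJ$, and has the same null sets as Lebesgue measure in $(\mu,\Sigma)$.

In these coordinates, (1) reads $z^+=z+G_\ell(z)$, where
$$G_\ell(z)\triangleq\big(\nabla\ell(\mu)-\nabla^2\ell(\mu)\mu,\;-\nabla^2\ell(\mu)\big),\qquad \mu=J^{-1}\eta .$$
Thus a spike of a Gaussian neuron is a translation by $(H^\top R\theta,H^\top RH)$. Equation (2) becomes
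$$\dot z=F(z)+G_{-\Lambda}(z),\qquad F(z)\triangleq\big(-(A^\top+JQ)\eta,\;-JA-A^\top J-JQJ\big).\tag{3}$$

**Theorem 1.** *For every $\ell\in C^3(\mathbb R^n)$, the derivative of $G_\ell$ satisfies $(G_\ell')^2=0$ on $\mathcal Z$. Hence the vector field $G_\ell$ is divergence-free, and the map $z\mapsto z+G_\ell(z)$ has Jacobian determinant one.*

*Proof.* Write $G_\ell=g\circ m$ with $m(z)=J^{-1}\eta$. Then
$$m'(z)[\delta\eta,\delta J]=J^{-1}(\delta\eta-\delta J\,\mu).$$
Let $B$ be the derivative of $\nabla^2\ell$ at $\mu$ in a direction $u$. Then
$$g'(\mu)[u]=\big(\nabla^2\ell\,u-B\mu-\nabla^2\ell\,u,\;-B\big)=(-B\mu,-B).$$
It follows that $m'g'=0$, so $(g'm')^2=0$. All eigenvalues of $G_\ell'$ therefore vanish. ∎

Only the prior dynamics change volume. The map $S\mapsto SB+B^\top S$ on symmetric matrices has trace $(n+1)\operatorname{tr}B$, so
$$\operatorname{div}F=-(n+2)\operatorname{tr}(A+QJ).\tag{4}$$
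This remains bounded as a bounded precision matrix becomes singular.

### 3.2 Generic initialization

**Theorem 2.** *For each $T>0$ and compact $\mathcal K\subset\mathcal Z$ there is a constant $C$ with the following property. For every spike train on $[0,T]$, with preferred stimuli $\theta_1,\dots,\theta_N$, and all $\Delta\ge0$ and $v\ge1$,*
$$\operatorname{vol}\{z_0\in\mathcal K:V_T>v\}\le e^{C(1+N)}\Big(1+\sum_{j=1}^N|\theta_j|\Big)^n\Big(\frac1v+\Delta\Big).\tag{5}$$
*In particular, for almost every $z_0\in\mathcal Z$, the continuous-time filter almost surely exists for all time.*

To state a converse, we generalize the example of Harel et al. (2018). Call $z_*=(J_*x_*,J_*)$ a *divergent peak initialization* if
$$Ax_*=0,\qquad\nabla\Lambda(x_*)=0,\qquad\nabla^2\Lambda(x_*)\prec0,$$
and the solution of (2) from $z_*$ diverges at a finite time $t_*$. If $A=0$, the last condition holds for every $J_*$, because then $J_t\preceq J_*+t\nabla^2\Lambda(x_*)$.

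**Theorem 3.** *Let $z_0$ be independent of the spike train, with a bounded density supported in a compact subset of $\mathcal Z$, and fix $T>0$.*

*(a) There is a constant $C$ such that $\mathbf P(V_T>v)\le C(1/v+\Delta)$ for all $v\ge1$ and $\Delta\ge0$.*

*(b) Suppose the density is bounded away from zero near a divergent peak initialization with $t_*\le T$. Then there are $c,\Delta_0>0$ such that $\mathbf P(V_T>v)\ge c(1/v+\Delta)$ for all $v\ge1$ and $0\le\Delta\le\Delta_0$.*

In case (b), the continuous-time filter has $V_T<\infty$ almost surely, but $\mathbf EV_T=\infty$. Letting $v\to\infty$ shows that the discrete-time filter fails by time $T$ with probability between $c\Delta$ and $C\Delta$. Neither exponent depends on the dimension.

Theorems 2 and 3(a) are proved in Appendix A, and Theorem 3(b) in Appendix B.

### 3.3 Continuous populations and arbitrary initialization

When preferred stimuli have a density, the spikes themselves randomize the filter. By a *Gaussian population* we mean one with a single shape, $H=I$, and preferred stimuli distributed as $\mathcal N(x_*,\Sigma_{\rm pop})$ with $\Sigma_{\rm pop}\succ0$. Its total rate is
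$$\Lambda(x)=\Lambda_0\exp\left(-\tfrac12\|x-x_*\|_Z^2\right),\qquad Z=(R^{-1}+\Sigma_{\rm pop})^{-1}.\tag{6}$$
We say that the filter *diverges after spike $k$* if it is still defined at the $k$th spike and diverges later. Spike $0$ means time zero.

**Theorem 4.** *Consider the continuous-time filter with any fixed $z_0\in\mathcal Z$.*

*(a) Suppose every $H$ is square and invertible, and the preferred stimuli of each shape have a density. Then divergence after spike $n(n+1)/2$ has probability zero.*

*(b) For a Gaussian population, divergence after spike $n$ has probability zero.*

*(c) The number $n$ in (b) is sharp. If $A=D=0$, $\mu_0=x_*$, and $R,\Sigma_{\rm pop},\Sigma_0$ are multiples of the identity, then divergence after spike $n-1$ has positive probability.*

*(d) For a Gaussian population and $A=0$, there are $T,c>0$, depending on $z_0$, such that $\mathbf P(v<V_T<\infty)\ge c/v$ for all $v\ge1$.*

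The proof is in Appendix C. Part (d) shows that the heavy tail does not require starting near the peak.

### 3.4 Interpretation

**A static scalar state.** For $n=1$ and $A=D=0$, write $\sigma_t^2=\Sigma_t$. Differentiating with (2) shows that $\Lambda'(\mu_t)/\sigma_t^2$ is constant during silence. If $\Lambda'(\mu_0)\ne0$, then
$$\sigma_t^2=\sigma_0^2\,\frac{\Lambda'(\mu_t)}{\Lambda'(\mu_0)} .$$
Starting at distance $\varepsilon$ from a non-degenerate peak therefore produces a maximal variance of order $1/\varepsilon$. The perturbed example of Harel et al. (2018) has $\sigma_0^2=1$, $|\Lambda'(\mu_0)|\approx0.076$ and $\max|\Lambda'|\approx10.9$. A long enough initial silence raises its variance to about $140$.

**The general mechanism.** As the variance grows in some direction, the mean becomes very sensitive to $\eta$ in that direction. Only a thin set of values of $\eta$ then keeps the mean where $\Lambda$ is appreciably curved along that direction. By Theorem 1, the filter cannot compress a substantial set of initializations into this thin set.

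The argument depends on the behavior of $\Lambda$ away from its peak. If $A=0$ and $\Lambda$ were replaced by its quadratic Taylor polynomial at the peak, every initialization would diverge in silence.

**Perturbing the mean is not enough.** In the isotropic setting of Theorem 4(c) with $n\ge2$, a long enough initial silence causes divergence for *every* $\mu_0$ (Appendix C.3). Genericity in Theorem 2 refers to the covariance as well as the mean.

### 3.5 Limitations

These results concern the existence of the filter and the size of its variance, not its decoding accuracy. The constants depend on the horizon, and we do not determine a steady-state failure rate. For finite populations, we do not identify the exceptional initializations.

## 4 Comparison to Previous Work

### 4.1 Gaussian point process filters

The closest earlier result is the scalar example of Harel et al. (2018), together with their informal explanation that asymmetry lets the mean escape. Qin and Wang (2026) study long silences and the subsequent overshoot in scalar Gaussian filters with an exponential rate. That rate is convex, so silence cannot destroy positive definiteness. Koyama, Castellanos Pérez-Bolde, Shalizi, and Kass (2010) analyze the accuracy of Laplace-type filters for concentrated posteriors. Filters that use expected information, as in Fahrmeir (1992), are positive definite by construction, but differ from (1). We know of no earlier statement of Theorem 1, or of an almost-sure existence theorem for the EB filter with a non-convex total rate.

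For the ADF of Harel et al. (2018), the corresponding question is elementary. Let $\xi\sim\mathcal N(\mu,\Sigma)$. The contribution of silence to $\dot\Sigma$ is
$$\mathbf E[\Lambda(\xi)]\,\Sigma-\mathbf E[\Lambda(\xi)(\xi-\mu)(\xi-\mu)^\top]\preceq(\sup\Lambda)\,\Sigma .$$
Its contributions to $\dot J$ and $\dot\mu$ are $\mathbf E\nabla^2\Lambda(\xi)$ and $-\Sigma\,\mathbf E\nabla\Lambda(\xi)$. Hence $\Sigma$, $J$ and $\mu$ are bounded on bounded intervals, from every initialization. For the ADF, the relative growth rate of the variance due to silence is bounded pointwise. For the EB filter it is bounded only on average over $\eta$ (Claim 6).

### 4.2 Methods

Using an invariant volume to show that singularities are improbable is a classical idea in mechanics (Saari, 1971; Aizenman, 1978). Obtaining absolute continuity from random jump times through a submersion is standard for piecewise deterministic processes (Bakhtin & Hurth, 2012; Benaïm, Le Borgne, Malrieu, & Zitt, 2015). Appendices A and C adapt these two ideas.

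## Appendix A. Derivation of the upper bound

In this appendix, $C$ denotes constants that depend only on the model, $T$ and $\mathcal K$. Matrix norms are operator norms.

### A.1 Preliminary bounds

**Claim 5.** *The function $\Lambda$ is real analytic, and $\Lambda(x)$, $\nabla\Lambda(x)$, $\nabla^2\Lambda(x)$ and $\nabla^2\Lambda(x)x$ are bounded. Moreover,*
$$\kappa\triangleq\sup_{x,u\in\mathbb R^n}\int_{\mathbb R}|\nabla^2\Lambda(x+su)u|\,ds<\infty .\tag{7}$$

*Proof.* Write $\lambda(x;y)=g(Hx-\theta)$, where $g$ is one of finitely many Gaussians. For complex $x$ with bounded imaginary part, this is bounded uniformly in $\theta$. Hence $\Lambda$ is entire. The bounds on $\Lambda$ and its first two derivatives follow from those on $g$. Next,
$$\nabla^2\lambda(x;y)u=H^\top\nabla^2g(Hx-\theta)Hu .$$
For $u=x$, the inequality $|Hx|\le|Hx-\theta|+|\theta|$ bounds this by $C(1+|\theta|)$, which is $f$-integrable. The contribution of one neuron to (7) vanishes if $Hu=0$. Otherwise it is at most $\|H\|$ times the arc-length integral of $\|\nabla^2g\|$ along a line, and this is bounded uniformly over lines. ∎

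In particular, $G_{-\Lambda}$ is bounded on $\mathcal Z$. Fix $b>0$ with $\|\nabla^2\Lambda\|\le b$.

Fix a spike train and let $z_0\in\mathcal K$. The field $F$ contributes at most $2\|A\|\operatorname{tr}J$ to the derivative of $\operatorname{tr}J$. It contributes at most $(\|A\|+\|Q\|\operatorname{tr}J)|\eta|$ to that of $|\eta|$. A spike adds at most $C$ to $\operatorname{tr}J$ and at most $C|\theta|$ to $|\eta|$. Gronwall's inequality, applied first to $\operatorname{tr}J$, gives
$$\operatorname{tr}J\le L\triangleq C(1+N),\qquad|\eta|\le\rho\triangleq e^{C(1+N)}\Big(1+\sum_j|\theta_j|\Big).\tag{8}$$
These bounds hold up to time $T$ for as long as the filter exists. They hold for every $\Delta\ge0$, including during prediction steps. A continuous-time solution that ceases to exist must leave every compact subset of $\mathcal Z$, so (8) forces $\operatorname{tr}\Sigma\to\infty$.

Define
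$$r(z)\triangleq\|\nabla^2\Lambda(\mu)\Sigma\|,\qquad\Omega_w\triangleq\{z\in\mathcal Z:\operatorname{tr}J\le L,\ |\eta|\le\rho,\ \operatorname{tr}\Sigma\ge w\}.$$
The symmetric matrix $\Sigma^{1/2}\nabla^2\Lambda\,\Sigma^{1/2}$ is similar to $\nabla^2\Lambda\,\Sigma$, so
$$\nabla^2\Lambda(\mu)\succeq-r(z)J .\tag{9}$$

**Claim 6.** *For all $w>0$, $\;\int_{\Omega_w}(1+r)\,d\operatorname{vol}\le C\rho^nL^{d-1}/w$.*

*Proof.* Fix $J$, and let $e_1,\dots,e_n$ be the standard basis. Then
$$r\le\sum_{i=1}^n|\nabla^2\Lambda(\Sigma\eta)\Sigma e_i| .$$
Integrate the $i$th term first over $\eta_i$, using (7) with $u=\Sigma e_i$. This gives
$$\int_{|\eta|\le\rho}r\,d\eta\le n\kappa(2\rho)^{n-1},$$
uniformly in $J$.

It remains to measure the set of admissible $J$. If $\operatorname{tr}\Sigma\ge w$, then $0<1/\Sigma_{ii}\le n/w$ for some $i$. By the Schur complement formula, $1/\Sigma_{ii}$ equals $J_{ii}$ minus a function of the other entries of $J$. Given those entries, $J_{ii}$ is confined to an interval of length $n/w$. All entries lie in $[-L,L]$, so the admissible set has measure at most $n^2(2L)^{d-1}/w$. ∎

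Put $a\triangleq2\|A\|+\operatorname{tr}Q$ and $U(z)\triangleq\log(1+\operatorname{tr}\Sigma)$. The prior dynamics increase $U$ at rate at most $a$, and spikes do not increase it. It suffices to prove (5) for large $v$ and small $\Delta$, with thresholds independent of the spike train. The other cases follow by enlarging $C$.

### A.2 Continuous time

By (2) and (9), $\dot U\le a+r$ between spikes. Take $v\ge3$ so large that $\operatorname{tr}\Sigma<v/16$ on $\mathcal K$. A trajectory with $V_T>v$ must climb from $\operatorname{tr}\Sigma=v/16$ to $\operatorname{tr}\Sigma=v$. Hence
$$\int_0^T(a+r(z_t))\,\mathbf 1\{z_t\in\Omega_{v/16}\}\,dt\ge\log\frac{1+v}{1+v/16}\ge1,\tag{10}$$
where the integrand is zero after divergence.

The map $z_0\mapsto z_t$ is a composition of flows and translations, so it is injective on its domain. By Theorem 1, (4) and (8), its Jacobian is at least $e^{-CL}$. Integrating (10) over $z_0$ and changing variables gives
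$$\operatorname{vol}\{z_0\in\mathcal K:V_T>v\}\le Te^{CL}\int_{\Omega_{v/16}}(a+r)\,d\operatorname{vol}.$$
Claim 6 now yields (5) for $\Delta=0$.

### A.3 Discrete time

Assume $e^{a\Delta}\le3/2$, and suppose first that $3\le v\le1/(5b\Delta)$. Consider a predicted state with $\operatorname{tr}\Sigma\le2v$. It has $\Delta r\le2bv\Delta<1/2$. By (9), the updated precision satisfies $J^+\succeq(1-\Delta r)J$. The update therefore succeeds, at most doubles $\operatorname{tr}\Sigma$, and increases $U$ by at most $2\Delta r$.

The update is also injective on these states. Spikes only add a translation, so we may ignore them. Then
$$J^+=J+\Delta\nabla^2\Lambda(\mu)\succeq\tfrac32b\Delta I,\qquad\eta^+=J^+\mu-\Delta\nabla\Lambda(\mu).$$
For given $J^+$, the expression for $\eta^+$ is the gradient of a strictly convex function of $\mu$. Thus $(\eta^+,J^+)$ determines $\mu$, and then $J$.

Write $z_k^-$ and $z_k$ for the predicted and updated states at step $k$. Let $K$ be the first step at which the filter fails or $\operatorname{tr}\Sigma_k>v$. For $k\le K$ we have $\operatorname{tr}\Sigma_k^-\le2v$, so the two preceding paragraphs apply at each of these steps.

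Take $v$ large enough that $\operatorname{tr}\Sigma_1^-\le v/16$ for all $z_0\in\mathcal K$. If $K\Delta\le T$, let $j\le K$ be the last index with $\operatorname{tr}\Sigma_j^-\le v/16$. Then $\operatorname{tr}\Sigma_j\le v/8$, so
$$\sum_{k=j+1}^K\Delta\,\big(a+2r(z_k^-)\big)\ge\log\frac{1+v}{1+v/8}\ge1 .$$
Every $z_k^-$ in this sum lies in $\Omega_{v/16}$. On $\{K\ge k\}$, the map $z_0\mapsto z_k^-$ is injective, and its Jacobian is at least $e^{-CL}$ by Theorem 1 and (4). Changing variables at each of the at most $T/\Delta$ steps, and applying Claim 6, gives (5) with the factor $1/v$.

For $v>1/(5b\Delta)$, use the bound at $v=1/(5b\Delta)$ and monotonicity. This proves (5).

### A.4 Averaging over spike trains

Set $\Delta=0$ and let $v\to\infty$ in (5). Exhausting $\mathcal Z$ and the time axis shows that, for each spike train, the divergent initializations form a null set. Fubini's theorem completes the proof of Theorem 2.

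The spike train is a thinning of a Poisson process with finite intensity $h\,f(dy)\,dt$ on $[0,T]$. The number of points of that process has all exponential moments, and its independent marks have a finite $n$th moment. The prefactor in (5) therefore has finite expectation. This proves Theorem 3(a). ∎

*Remark.* The last assertion of Theorem 2 extends to any finite population of positive, log-concave $C^3$ tuning functions whose sum satisfies the bounds of Claim 5. Logistic tuning is an example. Section A.2 with $N=0$ shows that the states diverging in silence form a null set. A spike maps $\mathcal Z$ into itself by log-concavity, and is a local diffeomorphism by Theorem 1. Spikes and silent flows therefore pull null sets back to null sets.

## Appendix B. Derivation of the lower bound

The interval $[0,T]$ is silent with probability at least $e^{-T\sup\Lambda}$. Theorem 3(b) therefore follows from the next claim.

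**Claim 7.** *Let $\mathcal U$ be a neighborhood of a divergent peak initialization $z_*$. There are $c,\Delta_0>0$ such that, for the empty spike train,*
$$\operatorname{vol}\{z_0\in\mathcal U:V_{t_*}>v\}\ge c\,(1/v+\Delta)\qquad(v\ge1,\ 0\le\Delta\le\Delta_0).$$

*Proof.* We run the filter backward from nearly singular precision matrices.

Choose $\beta>0$ and a closed ball $\mathcal B$ centered at $x_*$ on which $\nabla^2\Lambda\preceq-\beta I$. Put $\Phi=\Lambda(x_*)-\Lambda$. On $\mathcal B$, the value $\Phi(\mu)$ is comparable to $|\mu-x_*|^2$. Since $Ax_*=0$, we also have $|\nabla\Phi(\mu)^\top A\mu|\le C\Phi(\mu)$ there.

The trajectory from $z_*$ has constant mean $x_*$. Its precision $\bar J_t$ is a bounded solution of a polynomial differential equation, so it extends to $t_*$. The matrix $\bar J_{t_*}$ is positive semidefinite and singular. Write $p(J)$ for the smallest eigenvalue of $J$, and define
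$$E_\varepsilon=\{z:|\mu-x_*|<\delta,\ \|J-\bar J_{t_*}\|<\delta,\ 0<p(J)<\varepsilon\},\qquad\varepsilon=\max(1/v,\beta\Delta),$$
where the small constant $\delta$ is fixed below. By monotonicity in $v$, it suffices to treat small $\varepsilon$.

A continuous trajectory that visits $E_\varepsilon$ has $\operatorname{tr}\Sigma>v$ there. If a discrete predicted state lies in $E_\varepsilon$, the following update gives $p(J^+)<\varepsilon-\beta\Delta\le1/v$. That update either fails or has $\operatorname{tr}\Sigma^+>v$.

*Step 1: backward dynamics.* In continuous time, with primes denoting derivatives in backward time,
$$\mu'=-A\mu+\Sigma\nabla\Lambda(\mu),\qquad J'=JA+A^\top J+JQJ-\nabla^2\Lambda(\mu).\tag{11}$$
While $\mu\in\mathcal B$, these equations give
$$\Phi'\le C\Phi-\nabla\Lambda^\top\Sigma\nabla\Lambda\le C\Phi,\qquad p'\ge\beta-2\|A\|p .$$
The second inequality holds for almost every time, and follows by evaluating $J'$ on an eigenvector for $p$.

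In discrete time we alternately undo a prediction and an update. Undoing a prediction means following (11) without the terms in $\Lambda$. This multiplies $\Phi$ by at most $e^{C\Delta}$, and $p$ by at least $e^{-2\|A\|\Delta}$.

To undo an update at $(\mu^+,J^+)$, with $\mu^+$ close to $x_*$, let $\mu$ minimize the strictly convex function
$$\tfrac12\|\mu-\mu^+\|_{J^+}^2+\Delta\,\Phi(\mu)$$
over $\mathcal B$. Then $\Phi(\mu)\le\Phi(\mu^+)$, so $\mu$ is an interior point and $J^+(\mu-\mu^+)=\Delta\nabla\Lambda(\mu)$. Set
$$J=J^+-\Delta\nabla^2\Lambda(\mu)\succeq J^++\beta\Delta I .$$
This defines a right inverse of the update. It is smooth by the implicit function theorem, and preserves volume by Theorem 1.

*Step 2: backward trajectories reach $\mathcal U$.* Start in $E_\varepsilon$. Step 1 shows that $p$ stays bounded away from zero along each backward trajectory. It also gives $|\mu-x_*|\le C\delta$ at backward times $s\le t_*$. Hence $\nabla^2\Lambda(\mu)=\nabla^2\Lambda(x_*)+O(\delta)$.

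The equation for $J$ in (11) is thus an $O(\delta)$ perturbation of the equation for $\bar J_{t_*-s}$. In discrete time, each full step has an additional error $O(\Delta^2)$. The final inverse prediction is not followed by an inverse update, which costs $O(\Delta)$. Gronwall's inequality gives
$$\|J-\bar J_{t_*-s}\|\le C(\delta+\Delta).$$
For small $\delta$ and $\Delta_0$, these bounds keep $\mu$ inside $\mathcal B$ and $J$ bounded, so the backward trajectory exists up to time $t_*$. They also place it in $\mathcal U$ for $s\in[t_*-\delta,t_*]$. Fix such $\delta$ and $\Delta_0$.

For $s$ in this interval, restricted to multiples of $\Delta$ when $\Delta>0$, let $B_s\subset\mathcal U$ be the backward image of $E_\varepsilon$. Every initialization in $B_s$ has $V_{t_*}>v$. By Theorem 1 and (4), $\operatorname{vol}B_s\ge c\operatorname{vol}E_\varepsilon$.

*Step 3: counting volume.* Choose a positive semidefinite matrix of rank $n-1$ within $\delta/2$ of $\bar J_{t_*}$. Near it, $p$ is a smooth coordinate and $\det J$ is comparable to $p$. Since $d\operatorname{vol}=\det J\,d\mu\,dJ$,
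$$\operatorname{vol}E_\varepsilon\ge c\int_0^\varepsilon p\,dp=\tfrac12c\,\varepsilon^2 .$$

Put $p_0=\beta/(4\|A\|+1)$. By Step 1, after backward time $s$ we have $p\ge\min(p_0,\beta s/2)$. In discrete time this refers to predicted states. If $\varepsilon<p_0$, a backward trajectory is therefore outside $E_\varepsilon$ from time $2\varepsilon/\beta$ on. Forward trajectories are unique, so $B_s$ and $B_{s'}$ are disjoint whenever $|s-s'|\ge2\varepsilon/\beta$.

Since $\Delta\le\varepsilon/\beta$, there are at least $c/\varepsilon$ admissible times with this separation. The union of the corresponding sets has volume at least $c\varepsilon$, which proves the claim. ∎

## Appendix C. Continuous populations

Relative to $\prod_jdt_j\,f(dy_j)$, the density of observing exactly the spikes $(t_j,y_j)_{j\le N}$ on $[0,T]$ is
$$\mathbf E\Big[e^{-\int_0^T\Lambda(X_t)dt}\prod_{j=1}^N\lambda(X_{t_j};y_j)\Big].\tag{12}$$
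It is positive, and continuous in the times and preferred stimuli. For parts (a) and (b) of Theorem 4, we may therefore fix the number of spikes and their shapes. It suffices to show that the exceptional times and preferred stimuli form a Lebesgue null set.

### C.1 Spikes randomize the filter

Let $k=d$ in case (a) and $k=n$ in case (b). Fix the time of the first spike, at which the filter is assumed to exist. Let $m_j$ be the mean just after spike $j$, and let $s_j$ be the length of the following silence.

Given the state before spike $j$, the map $\theta_j\mapsto m_j$ is affine and invertible. Replacing the $\theta_j$ by the $m_j$ is thus a triangular smooth change of variables. Let
$$\Psi(m_1,s_1,\dots,m_k,s_k)=(\mu,J)$$
be the state at the end of the $k$th silence. It is defined on the set $\mathcal D$ of parameters for which no divergence has occurred.

**Claim 8.** *The map $\Psi$ is a submersion almost everywhere on $\mathcal D$. In particular, preimages of null sets under $\Psi$ are null.*

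*Proof.* The set $\mathcal D$ is connected. Indeed, we can shrink $s_k$ to zero, then $s_{k-1}$, and so on, without causing divergence. Once all durations vanish, the $m_j$ are unrestricted. Allowing slightly negative durations, $\Psi$ is real analytic on a connected open set containing $\mathcal D$. A non-zero analytic minor vanishes only on a null set, so it suffices to find one point where $\Psi$ has full rank.

Near $s=0$, equation (3) gives
$$\mu=m_k+O(|s|),\qquad J=J^{(k)}+\sum_{j=1}^ks_j\big(\nabla^2\Lambda(m_j)+K_j\big)+O(|s|^2).\tag{13}$$
Here $J^{(j)}$ is the precision after spike $j$ when all durations vanish, and
$$K_j=-J^{(j)}A-A^\top J^{(j)}-J^{(j)}QJ^{(j)} .$$
Neither depends on the means.

For any fixed symmetric $K$, the matrices $\nabla^2\Lambda(m)+K$, $m\in\mathbb R^n$, lie in no proper subspace of the symmetric matrices. Otherwise, $\operatorname{tr}(S\nabla^2\Lambda)$ would be constant for some symmetric $S\ne0$. Since each $H$ is invertible, this function is integrable, so the constant is zero. Taking Fourier transforms gives $(\omega^\top S\omega)\hat\Lambda(\omega)=0$. But $\hat\Lambda$ does not vanish near the origin, which forces $S=0$.

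*Case (a).* Choose $m_1,\dots,m_d$ successively so that the matrices $\nabla^2\Lambda(m_j)+K_j$ are linearly independent. At $s=0$, the derivatives of $\Psi$ in $m_d$ span the $\mu$ directions. The derivatives in $s_1,\dots,s_d$ span the remaining directions.

*Case (b).* In (6), write $m=x_*+Z^{-1/2}u$. Then
$$Z^{-1/2}\nabla^2\Lambda(m)Z^{-1/2}=\Lambda_0e^{-|u|^2/2}(uu^\top-I).$$
At $u=e_j$, the partial derivatives of this expression are non-zero multiples of
$$e_ie_j^\top+e_je_i^\top\quad(i\ne j),\qquad\text{and}\qquad I+e_je_j^\top .$$
For $j=1,\dots,n-1$, these span all off-diagonal matrices and $n-1$ independent diagonal ones. So if $m_j=x_*+Z^{-1/2}e_j$ for $j<n$, the derivatives of $\nabla^2\Lambda$ at these points span a hyperplane. Choose $m_n$ with $\nabla^2\Lambda(m_n)+K_n$ outside it.

Now set all $s_j=\tau$ and let $\tau\downarrow0$. By (13) and analyticity, the vectors
$$\tau^{-1}\partial_{m_j}\Psi\ \ (j<n),\qquad\partial_{s_n}\Psi,\qquad\partial_{m_n}\Psi$$
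converge to a spanning family. Hence $\Psi$ has full rank for small $\tau>0$. ∎

### C.2 Proof of Theorem 4(a) and (b)

Let $E$ be the set of states from which (2) diverges in finite time. It is null by (5). If the state just after spike $k$ lies in $E$, then $\Psi(m_1,s_1,\dots,m_k,s)\in E$ for all $s$ in an interval of positive length. By Claim 8 and Fubini's theorem, this happens only for a null set of $(m_1,s_1,\dots,m_k)$. This excludes divergence during the silence that follows spike $k$.

For later divergence, fix the marks from spike $k+1$ onward and the intervals between those spikes. By (5), the states just before spike $k+1$ from which this continuation diverges form a null set. Its preimage under $\Psi$ is null by Claim 8. Integrating over the variables held fixed, and letting $T\to\infty$, proves both statements. ∎

### C.3 Proof of Theorem 4(c)

After translating and rescaling, $x_*=0$ and $Z=I$. Then
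$$\nabla\Lambda(\mu)=-\Lambda(\mu)\mu,\qquad\nabla^2\Lambda(\mu)=\Lambda(\mu)(\mu\mu^\top-I).$$
We show that the filter diverges on every spike train with exactly $n-1$ spikes. Suppose, to the contrary, that it exists for all time.

Choose a unit vector $e$ orthogonal to $\theta_1,\dots,\theta_{n-1}$. Reflection in $e^\perp$ fixes the model, the initialization and the marks. By uniqueness of solutions, $e^\top\mu_t=0$ for all $t$. Moreover,
$$J_t=p_tI+M_t,\qquad M_t=\int_0^t\Lambda(\mu_s)\mu_s\mu_s^\top ds,$$
where $\dot p=-\Lambda(\mu)$ between spikes and $p$ jumps by a fixed amount at each spike. Since $M_te=0$, the number $p_t$ is an eigenvalue of $J_t$, and is therefore positive. It follows that
$$\int_0^\infty\Lambda(\mu_t)\,dt<\infty.\tag{14}$$

The range of $M_t$ is non-decreasing. From some time $t_0$ after the last spike, it is a fixed subspace, and by continuity this subspace contains $\mu_t$. Taking inverses and determinants of $M_t$ on this subspace, for $t\ge t_0$ we have
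$$\frac{d}{dt}\frac{|\mu|^2}{2}=\Lambda(\mu)\,\mu^\top J^{-1}\mu\le\Lambda(\mu)\,\mu^\top M^{-1}\mu=\frac d{dt}\log\det M .$$
Let $S_t=\sup_{s\le t}|\mu_s|^2$. By (14), $\operatorname{tr}M_t\le CS_t$, so
$$S_t\le C+2n\log(1+CS_t).$$
Thus $\mu_t$ is bounded, and $\Lambda(\mu_t)$ is bounded away from zero. This contradicts (14).

Finally, $J_t\succeq J_0-btI$, so there is an initial interval on which divergence is impossible. Place the $n-1$ spikes in this interval. For some finite $T$, a set of such spike trains of positive measure leads to divergence by time $T$. By (12), this set has positive probability. ∎

For $n\ge2$, the same argument applies to the empty spike train and any $\mu_0$, with $e$ orthogonal to $\mu_0$. This proves the last assertion of Section 3.4.

### C.4 Proof of Theorem 4(d)

Take a first spike time early enough that the filter exists, and a point with positive durations at which $\Psi$ is a submersion. Append spike $n+1$, choosing its preferred stimulus so that the updated mean equals $x_*$. Since $A=0$, the resulting state $z_*$ is a divergent peak initialization.

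The map from the times and preferred stimuli of these $n+1$ spikes to the updated state is a submersion at the chosen point. Take $T$ larger than the last spike time plus $t_*$. By (12), on the event that there are exactly $n+1$ spikes in $[0,T]$, all close to the chosen ones, the law of the updated state dominates a positive multiple of $\operatorname{vol}$ on a neighborhood of $z_*$.

By Claim 7, the states in this neighborhood with $V_{t_*}>v$ under silence have volume at least $c/v$. By (5), those that diverge in silence have volume zero. Hence $\mathbf P(v<V_T<\infty)\ge c/v$, after decreasing $c$. ∎
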